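# Sharp Master Theorems for Distributed Matrix Completion and Robust Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A divide-and-conquer estimator is useful only if little accuracy is lost in splitting the data and merging the results. For the Divide-Factor-Combine framework of Mackey, Talwalkar and Jordan, this loss is governed by master theorems with an error factor of $2+\epsilon$. Those authors asked whether $1+\epsilon$ is attainable and whether less sampling would suffice. We answer both questions affirmatively, for an arbitrary base algorithm. For a rank-$r$ target, their random projection step attains $1+\epsilon$ with probability $1-\delta$ from a sketch of size $k=O((r+\log(1/\delta))/\epsilon)$. Its mean squared error factor is $1+(1+o(1))r/(4k)$ as $k/r\to\infty$, and no rule with output rank $k$ improves the constant $1/4$. We also reduce the block size to its optimal order and give a nearly sharp bound on the coherence of the blocks. Finally, we show that the original column projection guarantee fails as stated, and we attain $1+\epsilon$ by projecting onto an order-optimal number of blocks.

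## 1 Introduction

The matrices that arise in recommendation, video analysis and text modeling are often too large for the estimators whose statistical behavior is best understood. One remedy is to run such an estimator on pieces of the data in parallel and then merge the answers. This has two statistical costs. A piece may be harder to estimate than the whole, and the merge may add error of its own. A theory of divide-and-conquer estimation should determine both.

Mackey, Talwalkar and Jordan [15] developed such a theory for noisy matrix completion and robust matrix factorization. Their Divide-Factor-Combine (DFC) framework partitions the columns at random, estimates each block, and compresses the block estimates into one low-rank matrix. Their Coherence Master Theorem bounds the coherence of the blocks and bounds the final error by $2+\epsilon$ times the total block error. They close by asking whether this factor can be $1+\epsilon$ and whether their sampling requirements can be reduced. Concatenating the estimates has factor one, but its rank grows with the number of blocks. The issue is therefore the price of compression.

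Several lines of work bear on this question. Analyses of randomized low-rank approximation [5, 7, 8] control the distance from the output to the *input*. Passing to the unknown *target* by the triangle inequality gives a factor of at least two. The thresholding literature studies distance to the target directly. For sparse vectors, Shen and Li [17] found the exact factor for hard thresholding: it is about $1.618$ at the true sparsity $r$, and $1+\Theta(\sqrt{r/k})$ at sparsity $k$. The optimal relative concavity bound of Liu and Barber [14] implies a factor $1+r/k$ at rank $k$, or about $1+2r/k$ in squared error, for a shrinkage rule based on an exact singular value decomposition (SVD). These results do not cover the inexpensive projections used in DFC. On the divide side, the standard coherence of a random submatrix is well understood [2, 18]. For the joint coherence needed in robust factorization [3, 4], we know of no improvement on the bound in [15].

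We prove master theorems with factor $1+\epsilon$, together with lower bounds. The random projection step analyzed in [15] turns out to be asymptotically minimax among all rules of the same output rank. Its excess squared error is asymptotically four times smaller than any deterministic rule can guarantee. We also give an asymptotically optimal rule for every ratio $k/r\ge1$. Our coherence bound extends the DFC guarantee for robust factorization of $n\times n$ matrices from ranks near $n^{1/2}$ to ranks near $n^{2/3}$.

Sec. 2 describes the algorithms, and Sec. 3 outlines the analysis. Secs. 4 and 5 treat coherence and spikiness assumptions. Sec. 6 gives lower bounds, and Sec. 7 concludes. Proofs are in the appendices.

**Notation.** The compact SVD of $M$ is $U_M\Sigma_MV_M^\top$, and $P_M$ is the orthogonal projector onto its column space. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and maximum-entry norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\preceq$ for the semidefinite order. Throughout, $\epsilon,\delta\in(0,1]$.

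## 2 The Divide-Factor-Combine Framework

### 2.1 Noisy Matrix Factorization

Let $M=L_0+S_0+Z_0\in\mathbb R^{m\times n}$, where $L_0$ is a fixed matrix of rank $r\ge1$. The noise $Z_0$ has Frobenius norm at most $\Delta$ on the observed entries.

- **Noisy matrix completion (MC):** $S_0=0$, and a uniformly random set of $s$ entries is observed.
- **Noisy robust matrix factorization (RMF):** every entry is observed, and $S_0$ is the restriction of a fixed matrix to a uniformly random set of $s$ positions.

### 2.2 Divide-Factor-Combine

**(D step)** Partition the columns uniformly at random into $t$ blocks of $l=n/t$ columns. After reordering, write $L_0=[C_{0,1},\dots,C_{0,t}]$.

**(F step)** Run a base algorithm on each block to obtain $\hat C_1,\dots,\hat C_t$. Set
$$A=[\hat C_1,\dots,\hat C_t],\qquad E=A-L_0,\qquad \mathcal E=\|E\|_F=\Big(\sum_{i}\|C_{0,i}-\hat C_i\|_F^2\Big)^{1/2}.$$

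**(C step)** Compress $A$, using fresh randomness.

Our master theorems allow the $\hat C_i$ to depend on the data and the partition in any way.

### 2.3 Randomized Matrix Approximations

**Column projection.** DFC-Proj [15] returns $P_{\hat C_1}A$. We replace it by *DFC-Anchor*. Draw independent uniform indices $j_1,\dots,j_{2q}\in\{1,\dots,t\}$, called anchors. Let $P_a$ project onto the column space of $[\hat C_{j_1},\dots,\hat C_{j_a}]$, and return
$$\hat L^{anc}=\frac1q\sum_{a=q+1}^{2q}P_aA.$$

**Random projection.** *DFC-RP* draws an $n\times k$ standard Gaussian matrix $G$, with $k=r+p$, and returns $\hat L^{rp}=P_{AG}A$. This is the estimator for which the argument of [15] gives $2+\epsilon$. The experiments there add power iterations and a final truncation.

**Randomized truncation.** *DFC-Trunc* takes an output rank $k\ge r$ and sets
$$\kappa=\frac{2}{1+\sqrt{1-r/k}}\in(1,2].$$
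If $\operatorname{rank}A\le k$, it returns $A$. Otherwise, let $A=\sum_i\sigma_iu_iv_i^\top$ be the compact SVD. By continuity there is a $\tau>0$ for which the numbers
$$\pi_i=\min\{1,\max\{0,\kappa-\tau/\sigma_i\}\}$$
sum to $k$. Draw a $k$-element set $J$ with $\mathbb P(i\in J)=\pi_i$, for example by systematic sampling [16], and return $\hat L^{tr}=\sum_{i\in J}\sigma_iu_iv_i^\top$. Random selection of singular triples has been used before for unbiased compression [19]. The present rule is biased and does not rescale.

### 2.4 Running Time

Suppose each $\hat C_i$ is stored in factored form with rank at most $r'$. DFC-Anchor needs one Gram–Schmidt pass of cost $O(mq^2r'^2)$ and then $O((m+l)qr'^2)$ operations per block. Neither cost grows with $t$. DFC-RP needs $O((m+l)r'k)$ operations per block, a sum of $t$ sketches, and an $O(mk^2)$ orthogonalization. DFC-Trunc needs an SVD, which is inexpensive if the rule is applied to the output of DFC-RP.

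## 3 Roadmap of Theoretical Analysis

### 3.1 Standard Assumptions

We use the assumptions of [15]. For $L\in\mathbb R^{m\times n}$ of rank $r$, define
$$\mu_0(L)=\max\Big\{\frac mr\max_i\|U_L^\top e_i\|^2,\ \frac nr\max_j\|V_L^\top e_j\|^2\Big\},\qquad \mu_1(L)=\sqrt{\frac{mn}r}\,\|U_LV_L^\top\|_\infty .$$
These are the standard and joint coherence. The matrix is *$(\mu,r)$-coherent* if $\mu_0(L)\le\mu$ and $\mu_1(L)^2\le\mu$. It is *$\alpha$-spiky* if $\sqrt{mn}\|L\|_\infty\le\alpha\|L\|_F$. Necessarily $\mu,\alpha\ge1$.

### 3.2 Prototypical Estimation Bounds

The table compares the Coherence Master Theorem of [15] with Thm. 6 below. Absolute constants are omitted from the last three rows.

| | Theorem of [15] | Thm. 6 |
|---|---|---|
| Error | $(2+\epsilon)\mathcal E$ | $(1+\epsilon)\mathcal E$ |
| Block size $l$ | $\mu r\log(n)\log(2/\delta)/\epsilon^2$ | $\mu r\log(4rt/\delta)$ |
| Oversampling $p$ | $r\log(14/\delta)/\epsilon^2$ | $(r+\log(1/\delta))/\epsilon$ |
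| Block coherence | $r\mu^2$ | $\min\{r\mu^2,\ \mu+\tilde O(\mu^3r^2/l)\}$ |

In place of the triangle inequality we use an identity. For an orthogonal projector $P$, put $X=(I-P)L_0$ and $R=(I-P)A$. Then $(I-P)E=R-X$, so
$$\|L_0-PA\|_F^2=\|PE\|_F^2+\|X\|_F^2=\mathcal E^2+\|X\|_F^2-\|X-R\|_F^2.\tag{1}$$
Thus a projection increases the error only when its residual $R$ is correlated with the target. The analysis has three steps.

1. *Bound the coherence of the blocks.* We control the change in the polar factor $U_LV_L^\top$ under column sampling (Lem. 1).
2. *Bound the correlation of the residual with the target.* We use a potential function for anchors (Thm. 2) and two Gaussian arguments for random projection (Thm. 3).
3. *Bound the block errors.* We insert a base guarantee into the master theorem (Cor. 7).

## 4 Coherence-based Theoretical Analysis

### 4.1 Analysis of Randomized Approximation Algorithms

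#### 4.1.1 Conservation of Incoherence

**Lemma 1 (Conservation of Incoherence).** *Let $L_0$ be $(\mu,r)$-coherent, and suppose that $\eta:=\sqrt{3\mu r\log(4rt/\delta)/l}\le1/2$. Define*
$$\mu'=\frac{\mu}{1-\eta}\min\Big\{\mu r,\ \big(1+\eta\sqrt{\mu r}\log_2(2r)\big)^2\Big\}.\tag{2}$$
*With probability at least $1-\delta/2$, every block satisfies*

1. *$(1-\eta)L_0L_0^\top\preceq t\,C_{0,i}C_{0,i}^\top\preceq(1+\eta)L_0L_0^\top$;*
2. *$\operatorname{rank}C_{0,i}=r$ and $\mu_0(C_{0,i})\le\mu/(1-\eta)\le\mu'$;*
3. *$\mu_1(C_{0,i})^2\le\mu'$.*

The first two claims are standard, and the first term of the minimum is the bound of [15]. The second term is new. It gives $\mu'=(1+o(1))\mu$ for large blocks, whatever the condition number of $L_0$. The proof is in App. A.

#### 4.1.2 Column Projection Analysis

The next result needs only a constant-factor version of claim 1. This is why our block size does not depend on $\epsilon$. The parameter $\gamma$ is used in Sec. 5.

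**Theorem 2 (Anchored Column Projection).** *Fix the partition and the block estimates. Let $\gamma\ge0$ and $B=L_0L_0^\top+\gamma P_{L_0}$, and suppose that*
$$\tfrac12B\preceq t\,C_{0,i}C_{0,i}^\top+\gamma P_{L_0}\preceq\tfrac32B\qquad\text{for all }i.\tag{3}$$
*If $q\ge5\log(2e/\delta)/\epsilon$, then with probability at least $1-\delta$,*
$$\|L_0-\hat L^{anc}\|_F^2\le(1+2\epsilon)\mathcal E^2+\epsilon\gamma r.$$

The proof, in App. B, tracks the progress made by each new anchor, in the spirit of adaptive sampling [6].

#### 4.1.3 Random Projection Analysis

**Theorem 3 (Random Projection).** *Fix any matrix $A$ and any rank-$r$ matrix $L_0$. Let $G$ be an $n\times k$ standard Gaussian matrix, with $k=r+p$.*

1. *If $p\ge(r+2\log_2(60/\delta))/\epsilon$, then $\|L_0-P_{AG}A\|_F^2\le(1+2\epsilon)\mathcal E^2$ with probability at least $1-\delta$.*
2. *If $k>2r+2$, then*
$$\mathbb E\|L_0-P_{AG}A\|_F^2\le\Big(1+\frac{r}{4(k-2r-2)}\Big)\mathcal E^2.$$

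No coherence or spectral gap is assumed. The proof is in App. C.

#### 4.1.4 Randomized Truncation Analysis

The next result, proved in App. D, also covers output ranks close to $r$.

**Theorem 4 (Randomized Truncation).** *For any matrix $A$, any rank-$r$ matrix $L_0$ and any $k\ge r$,*
$$\mathbb E\|L_0-\hat L^{tr}\|_F^2\le\frac{2}{1+\sqrt{1-r/k}}\ \mathcal E^2.$$

In particular, an estimate of rank at most $r$ is available with root mean square error at most $\sqrt2\,\mathcal E$.

*Remark.* No deterministic rule has a squared factor below $1+r/k$ in this setting. Take $A=I_{k+r}$, and let $Z$ be the output. Let $Q$ be a rank-$r$ orthogonal projector with $QZ=0$, and put $L_0=(1+k/r)Q$. Then $\|L_0-Z\|_F^2\ge\|L_0\|_F^2=(1+r/k)\mathcal E^2$.

### 4.2 Base Algorithm Guarantees

For a direct comparison, we use the same base algorithms as [15]. For MC, minimize the nuclear norm $\|L\|_*$ subject to a residual of at most $\Delta$ on the observed entries. For RMF, minimize $\|L\|_*+n^{-1/2}\sum_{i,j}|S_{ij}|$ subject to $\|M-L-S\|_F\le\Delta$.

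**Theorem 5 (Noisy MC and RMF [15, 20]).** *There are positive constants $c_e,c_p,\rho_r,\rho_s$ with the following property. Let the target be $n\times l$, with $l\le n$, and $(\mu',r)$-coherent. In MC, suppose that at least $96\mu'r(n+l)\log^2(n+l)$ entries are observed. In RMF, suppose that $\mu'r\log^2n\le\rho_rl$ and that at most $\rho_snl$ entries are corrupted. Then the base algorithm has Frobenius error at most $c_e\sqrt{nl}\,\Delta$ with probability at least $1-c_pn^{-3}$.*

### 4.3 Coherence Master Theorem

We can now state our main result.

**Theorem 6 (Coherence Master Theorem).** *Let $L_0$ be $(\mu,r)$-coherent, and let the base algorithm be arbitrary. Choose*
$$l\ge12\mu r\log\frac{4rt}\delta,\qquad p\ge\frac{r+2\log_2(120/\delta)}\epsilon,\qquad q\ge\frac{5\log(4e/\delta)}\epsilon .$$
*Let $\hat L$ be the output of either DFC-RP or DFC-Anchor. With probability at least $1-\delta$, every $C_{0,i}$ is $(\mu',r)$-coherent, with $\mu'$ as in (2), and*
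$$\|L_0-\hat L\|_F\le(1+\epsilon)\sqrt{\textstyle\sum_{i=1}^t\|C_{0,i}-\hat C_i\|_F^2}.$$
*Moreover, conditionally on the D and F steps, DFC-RP and DFC-Trunc satisfy the mean square bounds of Thms. 3 and 4.*

The proof is in App. E. Every choice of $l$ and $p$ allowed in [15] is allowed here. For such a choice $\eta\le\epsilon/2$, so $\mu'$ never exceeds the value $r\mu^2/(1-\epsilon/2)$ obtained there.

### 4.4 Consequences for Noisy MC and RMF

**Corollary 7 (DFC under Incoherence).** *Let $L_0\in\mathbb R^{n\times n}$ be $(\mu,r)$-coherent, and use the base algorithms of Sec. 4.2. In MC, set $\omega=s/n^2$. In RMF, set $\omega=1$ and assume $s\le\rho_sn^2/2$. There is an absolute constant $C$ such that, if*
$$l\ge C\max\Big\{\frac{\mu r\log^2n}{\omega},\ \frac{(\mu r\log n)^{3/2}\log(2r)}{\sqrt\omega}\Big\},\qquad p\ge\frac{C(r+\log n)}\epsilon,\qquad q\ge\frac{C\log n}\epsilon,$$
*then DFC-RP and DFC-Anchor each satisfy $\|L_0-\hat L\|_F\le(1+\epsilon)c_en\Delta$ with probability at least $1-Cn^{-2}$.*

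This is within $1+\epsilon$ of the guarantee for the undivided problem. The corresponding corollaries of [15] have factor $2+\epsilon$ and need $l$ of order $\mu^2r^2\log^2(n)/(\omega\epsilon^2)$.

The gain from Lem. 1 matters most for RMF. Chen [4] showed that exact MC does not need joint incoherence, and gave evidence that efficient RMF does. For bounded $\mu$ and a constant fraction of outliers, Cor. 7 permits $l=o(n)$ for $r$ up to $n^{2/3}/\operatorname{polylog}n$, whereas [15] requires $r=O(\sqrt n/\log n)$. The proof is in App. E.

## 5 Theoretical Analysis under Spikiness Conditions

The Spikiness Master Theorem of [15] takes $l\ge13r\alpha^4\log(4mn/\delta)/\epsilon^2$ and assumes an entrywise bound on the block estimates. It states errors of $2\mathcal E+\epsilon$ for column projection and $(2+\epsilon)\mathcal E$ for random projection. Our methods sharpen it too, without the entrywise assumption.

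**Theorem 8 (Spikiness Master Theorem).** *Let $L_0$ be $\alpha$-spiky with rank $r$, and choose $p$ and $q$ as in Thm. 6. Each of the following holds with probability at least $1-\delta$.*

1. *If $l\ge50\alpha^2\log(2t/\delta)$, all blocks are $\sqrt{1.25}\,\alpha$-spiky and $\|L_0-\hat L^{rp}\|_F\le(1+\epsilon)\mathcal E$.*
2. *If $l\ge50\alpha^2r\log(6rt/\delta)/\epsilon$, all blocks are $\sqrt{1.25}\,\alpha$-spiky and $\|L_0-\hat L^{anc}\|_F\le(1+\epsilon)\mathcal E+\epsilon\|L_0\|_F$.*

The proof is in App. F.

## 6 Lower Bounds

### 6.1 Optimality of the Master Theorem

The next result, proved in App. G, addresses the parameters of Thm. 6 in turn.

**Theorem 9 (Lower Bounds).**

1. *(Output rank.) Let $N>k\ge r$ be integers. In arbitrarily large dimensions, there are a fixed, fully observed $M$ and a random rank-$r$ target with $\mu_0(L_0)=1$ for which the following holds. If the base algorithm returns its input, then $\mathcal E$ is a positive constant, and every randomized estimator of rank at most $k$ has*
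$$\mathbb E\|L_0-\hat L\|_F^2\ge\Big(1+\frac{r(N-k)}{N(N-r)}\Big)\mathcal E^2.$$
*For $N=8k$, its squared error is at least $(1+r/(16k))\mathcal E^2$ with probability at least $1/2$.*
2. *(Anchors.) Let $\epsilon\le1/4$, with $2\epsilon t$ an integer. There are a $(1,1)$-coherent target and block estimates for which the following holds. An estimator whose columns lie in the span of $q$ independent uniform anchors can have error at most $(1+\epsilon)\mathcal E$ with probability $1-\delta$ only if $q\ge\log(1/\delta)/(4\epsilon)$.*
3. *(Block size.) Let $t\ge2$, $\mu\ge1$, $\mu r\ge4$ and $\delta\le1/2$, with $n/(\mu r)$ an integer. For some $(\mu,r)$-coherent target, all blocks have rank $r$ with probability $1-\delta$ only if $l\ge\frac{\mu r}4\log\frac{\max(r,t)}{2\delta}$.*
4. *(Block coherence.) Let $r\to\infty$ through powers of two, with $r\mid n$, $t\ge2$, $l/(r\log^2r)\to\infty$ and $l/r^2\to0$. There are $(1,r)$-coherent targets for which, eventually, $\mu_1(C_{0,1})^2\ge r^2/(2500\,l)$ with probability at least $1/2$.*

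With $N=2k$, part 1 gives the factor $1+r/(4k-2r)$. Hence the constant $1/4$ in Thm. 3 is optimal. The probability statement shows that factor $1+\epsilon$ needs rank $\Omega(r/\epsilon)$.

When $N=k+\sqrt{k(k-r)}$ is an integer larger than $k$, part 1 gives exactly the factor of Thm. 4. Rounding $N$ shows that Thm. 4 is asymptotically sharp for each fixed $r/k<1$. For $k=r$, the choice $N=r+1$ gives $2-1/(r+1)$.

Parts 2 and 3 match the orders of $q$ and $l$ in Thm. 6. Part 4 matches (2) up to logarithms when $\mu=1$.

### 6.2 Limitations of the Original Column Methods

The theorem of [15] also claims the factor $2+\epsilon$ for DFC-Proj. For a third variant, DFC-Nys, it claims an error of at most
$$(2+3\epsilon)\big(\|C_0-\hat C\|_F^2+\|R_0-\hat R\|_F^2\big)^{1/2}.$$
That variant estimates $l$ columns $C_0$ and $d$ rows $R_0$, and returns $\hat CW^+\hat R$, where $W$ consists of the sampled rows of $\hat C$. Both proofs apply a sampling bound for a fixed matrix to a matrix that depends on the sample. Neither claim holds for a general base algorithm.

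**Proposition 10 (Counterexamples).** *Let the base algorithm return the best rank-one approximation of its input. There are $(1,1)$-coherent instances on which*

1. *DFC-Proj has error at least $\sqrt{t/2}\,\mathcal E>0$ with probability at least $1/t$, however large $l$ is;*
2. *DFC-Nys has error $\sqrt{mn}$, while $\|C_0-\hat C\|_F^2+\|R_0-\hat R\|_F^2=ml+dn$.*

The first claim therefore fails for $t=20$ and $\delta<1/20$. The second fails for large $m=n$ and polylogarithmic $l,d$. The proof is in App. H. DFC-RP is unaffected, because its Gaussian matrix is independent of $A$.

## 7 Conclusions

The combine step of DFC can preserve the total block error up to $1+\epsilon$, with blocks no larger, up to a constant, than preservation of rank requires. A single Gaussian projection achieves the asymptotically optimal tradeoff between output rank and mean squared error.

Two questions remain. The lower bound on output rank uses block estimates of rank greater than $r$, so better constants may be possible when each has rank $r$. We also do not know whether the logarithms and the dependence on $\mu$ in (2) are necessary.

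## Appendix A. Proof of Lemma 1: Conservation of Incoherence

We use the matrix Chernoff bound for sampling without replacement [18, Thm. 2.2]. Let $\Gamma$ be the sum of a uniform sample from a finite family of positive semidefinite $d\times d$ matrices of norm at most $b$, and suppose $\mathbb E\Gamma=I$. Then, for $0<\eta<1$,
$$\mathbb P(\lambda_{\min}(\Gamma)\le1-\eta)\le de^{-\eta^2/(2b)},\qquad\mathbb P(\lambda_{\max}(\Gamma)\ge1+\eta)\le de^{-\eta^2/(3b)}.\tag{4}$$

Write $L_0=U\Sigma V^\top$, with $\sigma_1\ge\dots\ge\sigma_r$. Let $V_i$ contain the rows of $V$ in block $i$, and put $\Gamma=tV_i^\top V_i$ and $H=\Gamma-I$. Apply (4) with $b=\mu r/l$ and take a union bound. With probability at least $1-\delta/2$, we have $\|H\|_2\le\eta$ for every block.

On this event claim 1 holds, and $C=C_{0,i}$ has the same column space as $L_0$. Its row space projector is $tV_i\Gamma^{-1}V_i^\top$, whose diagonal entries are at most $\mu r/((1-\eta)l)$. This proves claim 2. Cauchy–Schwarz then gives $\mu_1(C)^2\le r\mu^2/(1-\eta)$.

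For the other term of (2), define
$$N=(\Sigma\Gamma\Sigma)^{1/2},\qquad K=N^{-1}\Sigma,\qquad Y=I-K.$$
Since $CC^\top=t^{-1}UN^2U^\top$, the polar factor of $C$ is $U_CV_C^\top=\sqrt t\,UKV_i^\top$. Therefore
$$\mu_1(C)=\sqrt{mn/r}\,\|UKV_i^\top\|_\infty\le\sqrt\mu+\mu\sqrt r\,\|Y\|_2.\tag{5}$$
The identity $K\Gamma K^\top=I$ gives $\|K\|_2\le(1-\eta)^{-1/2}$. Also,
$$NY+Y\Sigma=N^{-1}(N^2-\Sigma^2)=KH\Sigma.\tag{6}$$
Sylvester equations of this kind are standard in the perturbation theory of polar factors [13]. To obtain a spectral norm bound, we use the classical dyadic argument for triangular truncation (cf. [12]).

Write $N=O\operatorname{diag}(\nu)O^\top$ with $O$ orthogonal. By (6),
$$(O^\top Y)_{ab}=w_{ab}(O^\top KH)_{ab},\qquad w_{ab}=\frac{\sigma_b}{\nu_a+\sigma_b}=\int_0^1\mathbf 1\{w_{ab}>x\}\,dx.$$
For fixed $x$, the mask $\mathbf 1\{w_{ab}>x\}$ keeps a prefix of each row. Each prefix is a disjoint union of aligned dyadic intervals, with at most one of each length. There are at most $\log_2(2r)$ lengths.

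For one length, group the rows by the interval they use. The resulting mask keeps submatrices with disjoint row sets and disjoint column sets, so it does not increase the spectral norm. Summing over lengths and integrating over $x$ yields
$$\|Y\|_2\le\log_2(2r)\|KH\|_2\le\frac{\eta\log_2(2r)}{\sqrt{1-\eta}}.$$
Substitution in (5) proves claim 3. ∎

## Appendix B. Proof of Theorem 2: Anchored Column Projection

Draw one extra anchor for the analysis. The potential $f_a=\operatorname{tr}((I-P_a)B)$ is nonnegative and nonincreasing in $a$.

**The initial potential.** If $j$ is among the first $q$ anchors, then $(I-P_q)\hat C_j=0$. The lower bound in (3) gives
$$f_q\le2t\|(I-P_q)C_{0,j}\|_F^2+2\gamma r\le2t\|C_{0,j}-\hat C_j\|_F^2+2\gamma r.$$
At least half of all indices satisfy $t\|C_{0,j}-\hat C_j\|_F^2\le2\mathcal E^2$. Hence, except with probability $2^{-q}\le\delta/2$,
$$f_q\le4\mathcal E^2+2\gamma r.\tag{7}$$

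**Excess error forces progress.** Fix the first $a$ anchors. For each block $j$, put
$$X_j=(I-P_a)C_{0,j},\qquad R_j=(I-P_a)\hat C_j,\qquad Q_j=P_{R_j}.$$
We have $\|X_j-R_j\|_F\ge\|(I-Q_j)X_j\|_F$ and $Q_jX_j=Q_jC_{0,j}$. So (1) and the upper bound in (3) give
$$\|L_0-P_aA\|_F^2-\mathcal E^2\le\sum_j\|Q_jC_{0,j}\|_F^2\le\frac3{2t}\sum_j\operatorname{tr}(Q_jB).$$
If the next anchor is $j$, then $P_{a+1}=P_a+Q_j$ and $f_a-f_{a+1}=\operatorname{tr}(Q_jB)$. Thus
$$\|L_0-P_aA\|_F^2\le\mathcal E^2+\tfrac32D_a,\qquad D_a:=\mathbb E[f_a-f_{a+1}\mid j_1,\dots,j_a].\tag{8}$$

**Total progress is bounded.** Condition on the first $q$ anchors. If $f_q=0$, all later $D_a$ vanish. Otherwise set $c=1-1/e$. Since $e^{-x}\le1-cx$ on $[0,1]$, for $a>q$ we have
$$\mathbb E\Big[\exp\Big(\frac{cD_a-(f_a-f_{a+1})}{f_q}\Big)\,\Big|\,j_1,\dots,j_a\Big]\le e^{cD_a/f_q}\Big(1-\frac{cD_a}{f_q}\Big)\le1.$$
The decrements sum to at most $f_q$, so iterating gives $\mathbb E\exp(c\sum_{a=q+1}^{2q}D_a/f_q)\le e$. By Markov's inequality, $\sum_aD_a\le f_q\log(2e/\delta)/c$ except with probability $\delta/2$.

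Convexity of the squared norm and (8) now give
$$\|L_0-\hat L^{anc}\|_F^2\le\mathcal E^2+\frac{3\log(2e/\delta)}{2cq}f_q\le\mathcal E^2+\frac\epsilon2f_q.$$
Combining this with (7) completes the proof. ∎

## Appendix C. Proof of Theorem 3: Random Projection

If $\operatorname{rank}A\le k$, then $P_{AG}A=A$ almost surely. Assume from now on that $\operatorname{rank}A>k$. Put $P=P_{AG}$ and $V=V_{L_0}$, and let $X$ and $R\neq0$ be as in (1).

### C.1 Proof of the High-Probability Bound

Let $\rho=\|RV\|_F^2/\|R\|_F^2$. Since $X=XVV^\top$, we have $\langle X,R\rangle\le\sqrt\rho\,\|X\|_F\|R\|_F$. Hence $\|X-R\|_F^2\ge(1-\rho)\|X\|_F^2$, and (1) gives
$$(1-\rho)\|L_0-PA\|_F^2\le\|PE\|_F^2+\|X-R\|_F^2=\mathcal E^2.$$
It suffices to show that $\mathbb P(\rho>\rho_0)\le\delta$ for $\rho_0=2\epsilon/(1+2\epsilon)$.

Introduce an independent $m\times(k+1)$ standard Gaussian matrix $H$. The $k\times(k+1)$ matrix $G^\top A^\top H$ has a one-dimensional kernel almost surely. Choose a unit vector $h$ in the kernel, as a measurable function of that matrix, and set
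$$y=A^\top Hh.$$
We describe the law of $y$ in two ways.

*Given $G$.* The vector $h$ depends only on $PH$, which is independent of $(I-P)H$. Also $PHh=0$, so $y=A^\top(I-P)Hh$. Hence $y\sim\mathcal N(0,R^\top R)$.

*Given $H$.* The column space $\mathcal S$ of $A^\top H$ has dimension $k+1$, and $y$ spans the line $\mathcal S\cap\ker G^\top$. By rotation invariance of $G$, this line is uniform in $\mathcal S$. The compression of $VV^\top$ to $\mathcal S$ has rank at most $r$ and eigenvalues in $[0,1]$. So $\|V^\top y\|^2/\|y\|^2$ is stochastically dominated by $\chi_r^2/(\chi_r^2+\chi_{p+1}^2)$, with independent chi-squared variables.

Put $F=\|V^\top y\|^2-\rho_0\|y\|^2$. The second description and $1+\epsilon\ge2^\epsilon$ give
$$\mathbb P(F>0)\le\mathbb E\,e^{(\chi_r^2-2\epsilon\chi_{p+1}^2)/4}=2^{r/2}(1+\epsilon)^{-(p+1)/2}\le2^{(r-\epsilon p)/2}\le\delta/60.\tag{9}$$

By the first description, $\mathbb E[F\mid G]=(\rho-\rho_0)\|R\|_F^2$. Given $G$, the centered variable $Z=F-\mathbb E[F\mid G]$ has the form $\sum_ia_i(g_i^2-1)$ with independent standard Gaussians $g_i$. We apply the usual fourth-moment argument, conditionally on $G$. First,
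$$\mathbb EZ^4=12\Big(\sum_ia_i^2\Big)^2+48\sum_ia_i^4\le15(\mathbb EZ^2)^2.$$
Hölder's inequality, the identity $\mathbb E|Z|=2\mathbb E[Z\mathbf 1_{Z\ge0}]$ and Cauchy–Schwarz then give
$$\mathbb EZ^2/15\le(\mathbb E|Z|)^2\le4\,\mathbb EZ^2\ \mathbb P(Z\ge0).$$
So $\mathbb P(Z\ge0)\ge1/60$, which is also true if $Z\equiv0$. Therefore $\mathbb P(F>0\mid G)\ge1/60$ whenever $\rho>\rho_0$. Together with (9), this gives $\mathbb P(\rho>\rho_0)\le\delta$. ∎

### C.2 Proof of the Mean Square Bound

We compare the expected projector with a ridge resolvent. Dereziński and Rebrova [5, Thm. 3.8] use rank-one updates to prove an approximate two-sided comparison. Their result assumes large stable rank and involves the residual of a sketch of size $k-1$. We need a one-sided bound for every spectrum, in terms of the residual at size $k$.

**Lemma 11 (Expected Residual).** *Let $k\ge3$ and $\lambda=\mathbb E\|R\|_F^2/(k-2)$. Let $\sigma_i$ be the nonzero singular values of $A$. Then*
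$$\mathbb ER=U_A\operatorname{diag}(\theta_i\sigma_i)V_A^\top,\qquad0\le\theta_i\le\frac\lambda{\lambda+\sigma_i^2}.$$

*Proof.* By rotation invariance we may take $A=\operatorname{diag}(\sigma_i)$. For a diagonal sign matrix $D$, replacing $G$ by $DG$ replaces $P$ by $DPD$. Hence $\mathbb E(I-P)$ is diagonal. Call its entries $\theta_i$, and fix $i$.

Multiply $G$ on the right by an orthogonal matrix that depends only on row $i$ and sends that row to $(\sqrt\xi,0,\dots,0)$. This leaves $P$ unchanged. Here $\xi\sim\chi_k^2$, and the other rows remain standard Gaussian and independent of $\xi$.

Let $A'$ be $A$ with $\sigma_i$ replaced by zero, and put $c=\sigma_i^2\xi$. The sketch becomes $[\sqrt c\,e_i+A'g,\ A'G']$, with $g$ and $G'$ independent and standard Gaussian. Set
$$B=(I-P_{A'G'})A',\qquad y=\sqrt c\,e_i+Bg,\qquad W=\|Bg\|^2.$$
Since $e_i$ is orthogonal to the range of $A'$,
$$P=P_{A'G'}+\frac{yy^\top}{c+W}.$$

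Condition on $\xi$ and $G'$. In an eigenbasis of $B^\top B$, with eigenvalues $b_j$, we have $W=\sum_jb_jg_j^2$ and
$$e_i^\top(I-P)e_i=\frac W{c+W},\qquad\|(I-P)A'\|_F^2=\sum_jb_j\Big(1-\frac{b_jg_j^2}{c+W}\Big).$$
Define
$$a_j=\mathbb E_g\frac{b_jg_j^2}{c+W},\qquad a=\sum_ja_j,\qquad T=\sum_jb_j(1-a_j).$$
Then $\theta_i=\mathbb Ea$ and $\mathbb ET\le\mathbb E\|R\|_F^2$. We claim that
$$c\,a_j\le b_j(1-a_j)(1-a).\tag{10}$$

For $z>0$ and a standard Gaussian scalar $\zeta$, let $\phi(z)=\mathbb E[z/(z+\zeta^2)]$. Since $x/(x^2+\zeta^2)=\int_0^\infty e^{-xu}\cos(u\zeta)\,du$ for $x>0$, we have $\phi(x^2)=x\mathcal M(x)$, where $\mathcal M(x)=\int_0^\infty e^{-xu-u^2/2}du$ is the Mills ratio. Birnbaum's inequality [1] states that $\mathcal M(x)\ge(\sqrt{x^2+4}-x)/2$. Equivalently $\mathcal M^2\ge1-x\mathcal M$, that is,
$$\phi(z)^2/z\ge1-\phi(z).$$

Claim (10) is trivial if $b_j=0$. Otherwise take $z=(c+W-b_jg_j^2)/b_j$, which is independent of $g_j$. Then
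$$1-a_j=\mathbb E_g\phi(z),\qquad1-a=\frac c{b_j}\,\mathbb E_g\frac{\phi(z)}z.$$
The function $\phi(z)$ increases and $\phi(z)/z$ decreases. Chebyshev's association inequality therefore gives
$$b_j(1-a_j)(1-a)\ge c\,\mathbb E_g[\phi(z)^2/z]\ge c\,\mathbb E_g[1-\phi(z)]=c\,a_j,$$
which proves (10).

Summing (10) gives $ca\le T(1-a)$, or
$$a\le\frac{T/\xi}{T/\xi+\sigma_i^2}.$$
For fixed $G'$, the quantity $T$ is nondecreasing in $\xi$. A second use of the association inequality gives $\mathbb E[T/\xi]\le\mathbb ET\cdot\mathbb E[1/\xi]\le\lambda$. The lemma follows from Jensen's inequality for the increasing concave function $x/(x+\sigma_i^2)$. ∎

Write $\bar R=\mathbb ER$. Lem. 11 implies $A^\top\bar R\preceq\lambda I$ and $\|\bar R\|_2\le\sqrt\lambda/2$. Since $L_0=(A-E)VV^\top$,
$$\langle L_0,\bar R\rangle=\operatorname{tr}(V^\top A^\top\bar RV)-\langle EV,\bar RV\rangle\le r\lambda+\tfrac12\sqrt{r\lambda}\,\mathcal E.$$
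Now take expectations in (1), using $\langle X,R\rangle=\langle L_0,R\rangle$:
$$\mathbb E\|L_0-PA\|_F^2-\mathcal E^2=2\langle L_0,\bar R\rangle-(k-2)\lambda\le\sqrt{r\lambda}\,\mathcal E-(k-2r-2)\lambda.$$
The maximum of the right side over $\lambda\ge0$ is $r\mathcal E^2/(4(k-2r-2))$. ∎

## Appendix D. Proof of Theorem 4: Randomized Truncation

We may assume $\operatorname{rank}A>k$. The matrix $W=\kappa A-\mathbb E\hat L^{tr}$ has singular values $w_i=\sigma_i(\kappa-\pi_i)$. Let $S$ index the $r$ largest of them. Since $L_0$ has rank $r$, we have $\langle W,L_0\rangle\le(\sum_{i\in S}w_i^2)^{1/2}\|L_0\|_F$. Therefore
$$\begin{aligned}\kappa\mathcal E^2-\mathbb E\|L_0-\hat L^{tr}\|_F^2&=(\kappa-1)\|L_0\|_F^2-2\langle W,L_0\rangle+\sum_i\sigma_iw_i\\&\ge\sum_i\sigma_iw_i-\frac1{\kappa-1}\sum_{i\in S}w_i^2.\end{aligned}\tag{11}$$
We claim that every $i$ satisfies
$$\sigma_iw_i\ge\frac{4\tau^2}{\kappa^2}\pi_i+\frac{\max\{w_i^2-\tau^2,0\}}{\kappa-1}.$$

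- If $\pi_i=0$, then $w_i\le\tau$, and the right side vanishes.
- If $0<\pi_i<1$, then $w_i=\tau$ and $\sigma_iw_i=\tau^2/(\kappa-\pi_i)$. Use $\pi_i(\kappa-\pi_i)\le\kappa^2/4$.
- If $\pi_i=1$, then $w_i\ge\tau$ and $\sigma_iw_i=w_i^2/(\kappa-1)$. Use $\kappa-1\le\kappa^2/4$.

The definition of $\kappa$ gives $4k/\kappa^2=r/(\kappa-1)$. Summing the claim over $i$ yields
$$(\kappa-1)\sum_i\sigma_iw_i\ge r\tau^2+\sum_i\max\{w_i^2-\tau^2,0\}\ge\sum_{i\in S}w_i^2.$$
Hence (11) is nonnegative. ∎

## Appendix E. Proofs of Theorem 6 and Corollary 7

### E.1 Coherence Master Theorem

The choice of $l$ gives $\eta\le1/2$. By Lem. 1, with probability at least $1-\delta/2$, all blocks are $(\mu',r)$-coherent and (3) holds with $\gamma=0$.

Condition on the D and F steps. The randomness of the C step is independent of them, so Thms. 2–4 apply. Use Thm. 2 or the first part of Thm. 3 with failure probability $\delta/2$, and note that $1+2\epsilon\le(1+\epsilon)^2$. ∎

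### E.2 DFC under Incoherence

Apply Thm. 6 with $\delta=n^{-2}$. Its hypotheses hold for large $C$, since $rt\le n$. By (2) and the choice of $l$,
$$\mu'r\log^2n=O\Big(\mu r\log^2n+\frac{(\mu r\log n)^3\log^2(2r)}l\Big)=O(\omega l/C).\tag{12}$$

Condition on a partition whose blocks are $(\mu',r)$-coherent. The number of observed or corrupted entries in a block is hypergeometric. Given that number, their positions are uniform.

In MC the mean count is $\omega nl\ge n$. By (4) with $d=1$, the count is at least $\omega nl/2$ except with probability $e^{-n/8}$. In RMF, Hoeffding's inequality [9] shows that the count is at most $\rho_snl$ except with probability $e^{-\rho_s^2nl/2}$.

For large $C$, (12) then verifies the hypotheses of Thm. 5. A union bound over $t\le n$ blocks gives $\mathcal E\le\sqrt t\,c_e\sqrt{nl}\,\Delta=c_en\Delta$, except with probability $O(n^{-2})$. ∎

## Appendix F. Proof of Theorem 8: Spikiness Master Theorem

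Each column $c_j$ of $L_0$ satisfies $\|c_j\|^2\le\alpha^2\|L_0\|_F^2/n$. Apply (4) with $\eta=1/5$ to the scalars $t\|c_j\|^2/\|L_0\|_F^2\le\alpha^2/l$. Except with probability $te^{-l/(50\alpha^2)}$, every block has $t\|C_{0,i}\|_F^2\ge0.8\|L_0\|_F^2$ and is therefore $\sqrt{1.25}\,\alpha$-spiky. With Thm. 3 at failure probability $\delta/2$, this proves part 1.

For part 2, the same event fails with probability at most $\delta/6$. Take $\gamma=\epsilon\|L_0\|_F^2/r$, and let $B$ be as in Thm. 2. On the column space of $L_0$, consider the matrices
$$B^{-1/2}\big(t\,c_jc_j^\top+(\gamma/l)I\big)B^{-1/2}.$$
Their sum over a random block has mean $I$. Each has norm at most $(\alpha^2r/\epsilon+1)/l\le2\alpha^2r/(\epsilon l)$. By (4) with $\eta=1/2$, condition (3) fails with probability at most $2rt\,e^{-\epsilon l/(24\alpha^2r)}\le\delta/3$.

Thm. 2, at failure probability $\delta/2$, now bounds the squared error by $(1+2\epsilon)\mathcal E^2+\epsilon^2\|L_0\|_F^2$. ∎

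## Appendix G. Proof of Theorem 9: Lower Bounds

### G.1 Output Rank

Let $m=n\ge N$ be a power of two, and let $u_1,\dots,u_N$ be normalized columns of a Hadamard matrix. For a uniformly random $r$-subset $S$ of $\{1,\dots,N\}$, set
$$M=\sum_{i=1}^Nu_iu_i^\top,\qquad L_0=\frac Nr\sum_{i\in S}u_iu_i^\top.$$
Then $\mu_0(L_0)=1$, $\mathbb EL_0=M=A$, $\|L_0\|_F^2=N^2/r$ and $\mathcal E^2=N^2/r-N$.

The estimate is independent of $S$, so we may condition on its value $Z$. Since $\operatorname{rank}Z\le k$,
$$\mathbb E|\langle Z,L_0\rangle|\le\sum_i|u_i^\top Zu_i|\le\|Z\|_*\le\sqrt k\,\|Z\|_F.$$
Hence $\mathbb E\|L_0-Z\|_F^2\ge N^2/r-k=\mathcal E^2+N-k$, which is the first claim.

By Markov's inequality, $\langle Z,L_0\rangle\le2\sqrt k\|Z\|_F$ with probability at least $1/2$. On that event $\|L_0-Z\|_F^2\ge N^2/r-4k$. For $N=8k$, this equals $\mathcal E^2+4k\ge(1+r/(16k))\mathcal E^2$. ∎

### G.2 Anchors

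Let $L_0$ be the all-ones matrix. Let $2\epsilon t$ block estimates be exact and the others zero. All $q$ anchors are zero with probability $(1-2\epsilon)^q\ge e^{-4\epsilon q}$. In that case the estimate is zero, and its error is $(1-2\epsilon)^{-1/2}\mathcal E>(1+\epsilon)\mathcal E$. So the guarantee requires $e^{-4\epsilon q}\le\delta$. ∎

### G.3 Block Size

Let the columns of $V$ be the normalized indicators of $r$ disjoint groups of $b=n/(\mu r)$ indices. Let $U$ consist of $r$ normalized Hadamard columns. Then $L_0=UV^\top$ is $(\mu,r)$-coherent, and a block has rank $r$ only if it meets every group.

A given block misses a given group with probability
$$\theta=\prod_{i=0}^{l-1}\Big(1-\frac b{n-i}\Big)\ge\Big(1-\frac2{\mu r}\Big)^l\ge e^{-4l/(\mu r)}.$$
The counts of one block across groups are multivariate hypergeometric, as are the counts of one group across blocks. Each family is negatively associated [11], so the probability that all its counts are positive is at most the product of the individual probabilities.

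Thus all blocks have rank $r$ with probability at most $e^{-\theta\max(r,t)}$. Since $1-\delta\ge e^{-2\delta}$, we need $\theta\max(r,t)\le2\delta$, which gives the claim. ∎

### G.4 Block Coherence

Take an orthogonal $r\times r$ Hadamard matrix with first row $h^\top=r^{-1/2}\mathbf 1^\top$. Stack $m/r$ copies of it and scale by $\sqrt{r/m}$ to form $U$. Stack $n/r$ copies of $I_r$ and scale by $\sqrt{r/n}$ to form $V$. Let $\Pi$ be the projector onto $e_1+h$, and put
$$\Sigma=I+\Pi,\qquad L_0=U\Sigma V^\top.$$
The polar factor of $L_0$ is $UV^\top$, so $L_0$ is $(1,r)$-coherent.

Use the notation of App. A for the first block. Neither the equality in (5) nor (6) requires $\Sigma$ to be diagonal. Here $H$ is diagonal with trace zero, so $h^\top Hh=0$. By (4), with probability $1-o(1)$ we have $\|H\|_2\le\eta:=\sqrt{6r\log(r)/l}=o(1)$. We work on this event.

By (6), $Y=\int_0^\infty e^{-xN}KH\Sigma e^{-x\Sigma}dx$. Since $I\preceq\Sigma\preceq2I$, this gives $\|Y\|_2=O(\eta)$. Using $N-\Sigma=NY$, rewrite (6) as
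$$\Sigma Y+Y\Sigma=H\Sigma-YH\Sigma-NY^2.$$
Direct substitution shows that
$$Y_1=\tfrac12H+\tfrac16(H\Pi-\Pi H)$$
solves $\Sigma Y_1+Y_1\Sigma=H\Sigma$. The same integral formula, applied to the difference, gives $\|Y-Y_1\|_2=O(\eta^2)$.

Since $\Pi e_1=\Pi h=(e_1+h)/2$ and $h^\top Hh=0$,
$$h^\top Y_1e_1=H_{11}\Big(\frac1{2\sqrt r}-\frac1{12}\Big).$$
The block contains a row of $V$ proportional to $e_1$, because $\|H\|_2<1$. So the equality in (5) yields
$$\mu_1(C_{0,1})\ge\sqrt r\,|h^\top Ke_1|\ge\Big(\frac1{12}-o(1)\Big)\sqrt r\,|H_{11}|-O(\sqrt r\,\eta^2)-1.$$
The last two terms are $o(r/\sqrt l)$ by the assumptions on $l$.

Finally, $(l/r)(1+H_{11})$ is hypergeometric with mean $l/r$ and variance at least $l/(4r)\to\infty$. By the central limit theorem for hypergeometric variables [10], $|H_{11}|\ge\frac14\sqrt{r/l}$ with probability at least $0.6$ for large $r$. Hence $\mu_1(C_{0,1})\ge r/(50\sqrt l)$ with probability at least $1/2$ for large $r$. ∎

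## Appendix H. Proof of Proposition 10: Counterexamples

For part 1, let $u=\mathbf 1/\sqrt m$, let $w$ be a unit vector orthogonal to $u$, and let $L_0=u\mathbf 1^\top$. Form $M$ by replacing one column of $L_0$ with $\sqrt l\,w$. The block containing that column has singular values $\sqrt l$ and $\sqrt{l-1}$, so its estimate retains only the altered column. The other estimates are exact. Thus $\mathcal E^2=2l$.

With probability $1/t$, the altered column lies in the first block. Then every column of the output is a multiple of $w$, and the squared error is at least $\|L_0\|_F^2=tl$.

For part 2, let $L_0$ be the all-ones matrix and let $M=2L_0$. Both subproblems return their inputs, and $\hat CW^+\hat R=M$. Every entry of every estimate is in error by exactly one. ∎

## References

[1] Z. W. Birnbaum. An inequality for Mill's ratio. *Ann. Math. Statist.*, 1942.

[2] H. Cai, K. Hamm, L. Huang and D. Needell. Robust CUR decomposition: Theory and imaging applications. *SIAM J. Imaging Sci.*, 2021.

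[3] E. J. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[4] Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inform. Theory*, 2015.

[5] M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.

[6] A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

[7] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

[8] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[10] J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1960.

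[11] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

[12] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.

[13] R.-C. Li. Relative perturbation bounds for the unitary polar factor. *BIT*, 1997.

[14] H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. arXiv:1804.08841.

[15] L. Mackey, A. Talwalkar and M. I. Jordan. Distributed matrix completion and robust factorization. arXiv:1107.0789.

[16] W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 1949.

[17] J. Shen and P. Li. A tight bound of hard thresholding. arXiv:1605.01656.

[18] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.

[19] H. Wang et al. ATOMO: Communication-efficient learning via atomic sparsification. *NeurIPS*, 2018.

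[20] Z. Zhou, X. Li, J. Wright, E. J. Candès and Y. Ma. Stable principal component pursuit. *ISIT*, 2010.
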